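# The Minimax Dynamic Regret of OCO-S²: A Cube-Root Law for Blocks, State Memory, and Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the OCO-S² problem of Liu, Yang and Lei, online decisions steer a stable linear system, and a server hears from $m$ of $N$ clients once every $K$ rounds. We give an algorithm with the same schedule, sampling rule, and message sizes as theirs. Without knowing the comparator path length $V_T$, it attains dynamic regret with leading term
$$G\sqrt{D(D+V_T)\,K_{\rm eff}\,T},\qquad K_{\rm eff}=K+\tau+(K\tau^2v)^{1/3}.$$
Here $D$ is the diameter, $G$ bounds the global gradient, $\tau$ measures state memory, and $v$ is the relative variance of client sampling. The earlier bound has at least $K(1+\tau+v)$ in place of $K_{\rm eff}$. For long horizons and heterogeneity up to $(N-1)G^2$, we prove a lower bound that matches up to a universal constant, even for messages of unlimited length. We also prove that algorithms using the earlier feedback cannot avoid the term $Kv$.

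## 1 Introduction

Dynamic regret measures an online learner against a moving comparator of bounded path length [2]. It is a natural criterion when the best decision drifts over time.

Liu, Yang and Lei [1] introduced OCO-S², which adds three difficulties. Decisions act through a dynamical state, feedback arrives once per block, and only a random subset of clients reports. In the notation of Section 3, their tuned bound has leading term of order
$$G(D+V_T)\sqrt{K(1+v+\kappa\tau)\,T},\tag{1}$$
where $\kappa\ge1$ is the ratio of the local to the global gradient bound. If $V_T$ is known, retuning replaces $D+V_T$ by $\sqrt{D(D+V_T)}$. They give no lower bound, so the true interaction of the three difficulties was open.

We determine this interaction. In our method, OCO-S²-Ledger, each client records the error that sampling has caused in its contribution, and repays it at its next activation. The server's cumulative error then stays bounded and has mean zero. A smooth decision rule is insensitive to such an error to first order. The error still makes the decisions fluctuate, and the state charges for those fluctuations. Balancing this charge against slower updates gives the cube-root term.

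Our contributions are the following.

1. We replace $K(1+v+\kappa\tau)$ in (1) by $K+\tau+(K\tau^2v)^{1/3}$, and $D+V_T$ by $\sqrt{D(D+V_T)}$. This needs no extra communication and no knowledge of $V_T$.
2. We prove a matching lower bound, so all three terms of $K_{\rm eff}$ are necessary.
3. We show that every method fed only current-block information pays for $Kv$. No change of the server's algorithm alone can therefore reach our rate.

## 2 Related Work

**Online convex optimization with memory.** Zhang, Lu and Zhou [3] obtained the optimal dependence on an unknown path length by aggregating over step sizes. The method was extended to movement costs and memory by penalizing experts for moving [4, 5]. Qiu et al. [6] treat time-varying movement costs, delays, and memory on unbounded domains. We borrow the step-size grid and the idea of penalizing experts, as well as mini-batching against memory [7].

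These algorithms are designed for exact gradients. When run on the sampled block gradients of [1], all are subject to Proposition 5.4 below.

**Sparse communication and partial participation.** Qiao and Wu [8] characterize static regret under arbitrary imposed batches, which gives $\sqrt{KT}$ for equal blocks. Cheng, Zhou and Ji [9] study experts with switching costs under an observation budget. For a fixed objective, control variates reduce or remove participation variance [10, 11]. They rely on old gradients predicting new ones, which fails for adversarial costs.

Our ledger is a form of error feedback [12], analyzed through virtual iterates [13]. Yang, Li and Zhang [14] use error feedback for static regret under $\delta$-contractive compression, with regret $O(\sqrt{T/\delta})$. Our analysis uses the vanishing conditional mean of the residual as well as its size. It also uses Gaussian smoothing of a potential [15] and the lagged conditioning familiar from Markovian noise [16]. Proposition 5.4 adapts the biased-coin argument of label-efficient prediction [17].

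To our knowledge, neither the upper nor the lower bound involving $(K\tau^2v)^{1/3}$ has appeared before.

## 3 OCO-S² Problem Setup

The model is that of [1].

### 3.1 Notation

Norms are Euclidean for vectors and operator norms for matrices. We write $\Pi$ for Euclidean projection. The notation $O(\cdot)$ hides only universal constants.

### 3.2 Stateful Online Decision Model

Decisions $u_t\in\mathcal Z\subset\mathbb R^{n_u}$ and inputs $d_t$ generate the states
$$\chi_{t+1}=A\chi_t+Bu_t+Ed_t,\qquad\chi_1=0.$$
We set $u_t=0$ and $d_t=0$ for $t\le0$. For a memory length $H$, the surrogate state and surrogate loss are
$$\bar\chi_t(u)=\sum_{i=0}^{H-1}A^i(Bu+Ed_{t-1-i}),\qquad f_t(u)=c_t(\bar\chi_t(u),u),$$
where $c_t$ is the stage cost.

### 3.3 Sparse Communication and Partial Participation

Time is divided into blocks $\mathcal I_b$ of $K$ rounds. After block $b$, the server exchanges messages with a set $S_b$ of $m$ out of $N\ge2$ clients.

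A *protocol* is any rule, possibly randomized, for choosing decisions and messages. A client knows only its own past costs and the messages it has received. The server may observe states and inputs, but it learns about costs only through messages.

A protocol is *current-block* if each message sent after block $b$ depends on the sender's costs only through those of block $b$. The algorithm OCO-S²-OGD of [1] is of this kind.

### 3.4 Dynamic-Regret Metric

Let $J_T(u_{1:T})=\sum_tc_t(\chi_t,u_t)$, with each decision sequence generating its own states. Define
$$\mathrm{Reg}_T(V_T)=J_T(u_{1:T})-\min\Big\{J_T(u^\star_{1:T}):u_t^\star\in\mathcal Z,\ \sum_{t=2}^T\|u^\star_t-u^\star_{t-1}\|\le V_T\Big\}.$$

### 3.5 Analysis Assumptions

**Assumption 3.1 (Domain and dynamics).** The set $\mathcal Z$ is convex and compact, with diameter $D>0$ and $R=\max_{u\in\mathcal Z}\|u\|$. Also $\|d_t\|\le D_d$ and $\|A^k\|\le C_A\rho^k$, with $\rho\in(0,1)$.

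**Assumption 3.2 (Sampling).** Given the past, $S_b$ is uniform among sets of size $m$.

**Assumption 3.3 (Local costs).** We have $f_t=\frac1N\sum_ic_{i,t}$, where each $c_{i,t}$ is convex and $L$-smooth. On $\mathcal Z$,
$$\|\nabla c_{i,t}\|\le G_{\rm loc},\qquad\|\nabla f_t\|\le G\le G_{\rm loc},\qquad\frac1N\sum_i\|\nabla c_{i,t}-\nabla f_t\|^2\le\sigma^2.$$

**Assumption 3.4 (State dependence).** Each $c_t(\cdot,u)$ is $L_\chi$-Lipschitz on a set containing all reachable and surrogate states.

Costs and inputs are fixed before play begins. This is implicit in [1], whose proof takes the minimizing comparator outside the expectation.

### 3.6 The Effective Block Length

Put
$$p=\frac mN,\quad\nu=\frac{N-m}{m(N-1)},\quad\lambda=\frac{L_\chi C_A\|B\|}{(1-\rho)^2},\quad D_\chi=\frac{C_A(\|B\|R+\|E\|D_d)}{1-\rho}.$$
Our bounds use the dimensionless quantities
$$v=\frac{\nu\sigma^2}{G^2},\quad\tau=\frac\lambda G,\quad\kappa=\frac{G_{\rm loc}}G,\quad\beta=\frac{LD}G,\quad K_{\rm eff}=K+\tau+(K\tau^2v)^{1/3}.$$

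## 4 Algorithm

**Epochs and scaling.** The server holds its decision for an *epoch* of $M=\lfloor K_{\rm eff}/K\rfloor$ blocks. Let $\ell=MK$, $n=\lceil T/\ell\rceil$ and $\mu=\tau/\ell$. Since $K_{\rm eff}-K<\ell\le K_{\rm eff}$,
$$\mu\le1,\qquad\mu^2v/M=K\tau^2v/\ell^3\le1.\tag{2}$$
For the analysis, we complete the last epoch with zero costs. This affects no deployed decision.

Fix $u_{\rm ref}\in\mathcal Z$. On $\mathcal X=(\mathcal Z-u_{\rm ref})/D$, which lies in the unit ball, define
$$f_{i,b}(x)=\frac1{KGD}\sum_{t\in\mathcal I_b}c_{i,t}(u_{\rm ref}+Dx).$$

**Step sizes.** Let $\alpha\ge1$ be a universal constant, fixed in the proof. Set
$$W=\Big\lceil\frac2p\ln\frac{2\kappa^2}p\Big\rceil,\qquad\Theta=\kappa W,\qquad\Xi=n_u\Theta^4(\kappa+\beta)^2,$$
$$\eta_{\max}=\frac1{\alpha\Xi},\qquad\epsilon=\min\{\eta_{\max},n^{-1/2}\}.$$
There is one expert for each integer $j\ge0$ with $\eta_j:=2^j\epsilon\le\eta_{\max}$.

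**Decision rule.** With $\omega\sim\mathcal N(0,I/(n_u\eta_j))$, define
$$\phi_j(\theta)=\mathbb E_\omega\max_{x\in\mathcal X}\Big\{\langle\theta+\omega,x\rangle-\frac{\|x\|^2}{2\eta_j}\Big\},$$
$$X_j(\theta)=\nabla\phi_j(\theta)=\mathbb E_\omega\Pi_{\mathcal X}(\eta_j\theta+\eta_j\omega),\qquad Y_j(\theta)=\eta_j\theta-X_j(\theta).$$
Thus $X_j$ is a smoothed projection. The residual $Y_j$ will pull $\eta_j\theta$ back toward $\mathcal X$. A server state $z=(\theta^j,r^j)_j$ determines probability weights and a decision by
$$w_j(z)\propto\exp\big(\epsilon[\phi_j(\theta^j)+r^j]\big),\qquad x(z)=\sum_jw_j(z)X_j(\theta^j).$$
We call $\phi_j(\theta^j)+r^j$ the *score* of expert $j$.

**Algorithm 1 (OCO-S²-Ledger).** Start from $\theta_1^j=0$ and $r_1^j=-j/\epsilon$. Each client starts with ledger $a_{i,1}=0$ and anchor $y_i=x(z_1)$, and counts as activated in block $0$. For $k=1,\dots,n$:

1. Deploy $u_{\rm ref}+Dx_k$ throughout epoch $k$, where $x_k=x(z_k)$.
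2. After each block $b$ of the epoch:
   - Client $i$ is *fresh* if it was activated in one of the blocks $b-W,\dots,b-1$. It sets $h_{i,b}=\nabla f_{i,b}(y_i)$ if fresh, and $h_{i,b}=0$ otherwise.
   - Each $i\in S_b$ receives $x_k$, computes $g_{i,b}=\nabla f_{i,b}(x_k)$, and returns $g_{i,b}/p+a_{i,b}$. It then sets $a_{i,b+1}=(1-1/p)h_{i,b}$ and $y_i=x_k$.
   - Each $i\notin S_b$ sets $a_{i,b+1}=a_{i,b}+h_{i,b}$.
3. Let $\hat g_k$ be the sum of the epoch's returned vectors, divided by $MN$. Put $X_k^j=X_j(\theta_k^j)$, $Y_k^j=Y_j(\theta_k^j)$ and $\pi_k^j=1+\|Y_k^j\|^2+\mu\|\hat g_k\|$. Update
$$\theta^j_{k+1}=\theta_k^j-\hat g_k-Y_k^j,\qquad r^j_{k+1}=r^j_k+\langle Y_k^j,X_k^j\rangle-\alpha\eta_j\pi_k^j.$$

Each client stores two vectors and a counter. Idle clients compute a gradient but receive nothing. The server evaluates Gaussian integrals, and we make no claim about its running time.

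## 5 Main Results

Proofs are in the appendices.

### 5.1 Communication Complexity

**Proposition 5.1.** Algorithm 1 exchanges at most $2mn_u\lceil T/K\rceil$ scalars, the amount used by OCO-S²-OGD.

### 5.2 Dynamic Regret for the Incurred Cost

**Theorem 5.2 (Upper bound).** Under Assumptions 3.1–3.4, Algorithm 1 satisfies, for all $V_T\ge0$ simultaneously,
$$\mathbb E\,\mathrm{Reg}_T(V_T)\le C_0\,G\sqrt{D(D+V_T)K_{\rm eff}T}+C_1K(1+V_T)+C_2T\rho^H.$$
The constant $C_0$ is universal. The constants $C_1,C_2$ do not depend on $T,K,H,V_T$.

**Discussion and limiting cases.** Take $H=\lceil\log T/|\log\rho|\rceil$. For fixed problem constants, the first term dominates whenever $K(1+V_T)=o(T)$. By the AM–GM inequality, $K_{\rm eff}\le K+\frac53\tau+\frac13Kv$, so this term is never of larger order than (1).

First, if $K\ge\tau\max\{1,\sqrt v\}$, then $K_{\rm eff}\le3K$. Memory and participation both leave the leading term. At the operating point $K=\lceil\sqrt T\rceil$ of [1], that term is $O(GT^{3/4}\sqrt{D(D+V_T)})$ for large $T$, even with $m=1$.

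Second, with full participation, $K_{\rm eff}=K+\tau$. Block length and memory add, whereas in (1) they multiply.

Third, suppose each client owns one coordinate, as in the experiments of [1]. Then one can take $\sigma^2=(N-1)G^2$, so $v=N/m-1$. For constant $K$ and $\tau$, our leading term grows as $(N/m)^{1/6}$, while (1) grows at least as $(N/m)^{1/2}$.

### 5.3 Matching Lower Bounds

In this subsection, $\mathcal Z$ is the centered ball of diameter $D$ in dimension $n_u\ge N$, and
$$\sigma^2\le(N-1)G^2,\qquad G_{\rm loc}^2\ge2(G^2+\sigma^2).$$

**Theorem 5.3 (All protocols).** Let $A=\rho I$, $B=(1-\rho)I$, $E=0$ and $C_A=1$, so that $\lambda=L_\chi/(1-\rho)$. Suppose that $\rho\le\frac12$ or $L_\chi\ge2G$. If $T\rho^H\le1$ and $T\ge2^{14}K_{\rm eff}(1+V_T/D)$, then for every protocol there are costs satisfying the assumptions with
$$\mathbb E\,\mathrm{Reg}_T(V_T)\ge\tfrac1{60}\,G\sqrt{D(D+V_T)K_{\rm eff}T}.$$

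The protocol may know $V_T$, send messages of any length, and change its decision every round. The two alternatives cover every $\tau>0$ and every $\rho\in(0,1)$, respectively. Together with Theorem 5.2, this gives the minimax regret up to a universal factor once $T/(K(1+V_T))$ is large.

**Proposition 5.4 (Current-block protocols).** If $T\ge K(1+v)(1+V_T/D)$, then for every current-block protocol there are costs satisfying the assumptions with
$$\mathbb E\,\mathrm{Reg}_T(V_T)\ge\tfrac1{32}\,G\sqrt{D(D+V_T)\,Kv\,T}.$$

## 6 Conclusion

The long-horizon difficulty of OCO-S² is governed by the effective block length $K+\tau+(K\tau^2v)^{1/3}$. Partial participation enters it only in combination with state memory.

Two questions remain. Our constant $C_1$ contains the large polynomial factor $\Xi$, so the bound of [1] can be smaller on short horizons, where we do not know the optimal rate. Also, the upper bound holds for all $\sigma$, but we prove it tight only for $\sigma^2\le(N-1)G^2$ and $n_u\ge N$.

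## A Additional Proofs

### A.1 Proof of Proposition 5.1

In each of the $\lceil T/K\rceil$ blocks, $m$ clients receive one vector and send one vector. The initial anchor depends only on public parameters. ∎

### A.2 Formal Statement and Proof of the Dynamic-Regret Theorem

**Theorem A.1.** Under Assumptions 3.1–3.4, for all $V_T\ge0$, Algorithm 1 satisfies
$$\mathbb E\,\mathrm{Reg}_T(V_T)\le O\Big(G\sqrt{D(D+V_T)K_{\rm eff}T}+\Xi\,GK_{\rm eff}(D+V_T)\Big)+2\lambda R+2L_\chi D_\chi T\rho^H.$$

Theorem 5.2 follows because $K_{\rm eff}\le K(1+\tau+(\tau^2v)^{1/3})$.

*Proof.* Until $\alpha$ is fixed in Step 8, implied constants do not depend on $\alpha\ge1$. Bounds without an expectation hold for every outcome. Let $\mathcal F_k$ be generated by the samples drawn before epoch $k$, and let $k^\circ=\max\{1,k-W\}$.

**Step 1: Reduction to movement costs.** This step follows [1], keeping track of the initial transient. For any feasible sequence, unrolling the dynamics gives
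$$\chi_t-\bar\chi_t(u_t)=\sum_{i<H}A^iB(u_{t-1-i}-u_t)+\sum_{i\ge H}A^i(Bu_{t-1-i}+Ed_{t-1-i}).$$
The second sum has norm at most $D_\chi\rho^H$. In the first, write $u_{t-1-i}-u_t$ as a sum of $i+1$ increments. Summing over $t$ and using $\sum_i(i+1)\rho^i=(1-\rho)^{-2}$ yields
$$\Big|J_T(u_{1:T})-\sum_tf_t(u_t)\Big|\le\lambda\Big(R+\sum_{t=2}^T\|u_t-u_{t-1}\|\Big)+L_\chi D_\chi T\rho^H.\tag{A.1}$$

**Step 2: Smoothed projections.** Omit the index $j$. For all $\theta,\theta'$ and all $x\in\mathcal X$, we claim
$$X(\theta)\in\mathcal X,\qquad0\preceq\nabla X\preceq\eta I,\qquad\|\nabla X(\theta)-\nabla X(\theta')\|\le\eta\sqrt{n_u\eta}\,\|\theta-\theta'\|,\tag{A.2}$$
$$\langle Y(\theta),X(\theta)-x\rangle\ge-\frac\eta4,\qquad\phi(\theta)\ge\langle\theta,x\rangle-\frac1{2\eta},\qquad\phi(0)\le\frac12.\tag{A.3}$$

Before smoothing, the maximum is convex with $\eta$-Lipschitz gradient $\Pi_{\mathcal X}(\eta\theta)$. Its Hessian therefore lies between $0$ and $\eta I$ almost everywhere, and $\nabla X$ is a Gaussian average of that Hessian. By Pinsker's inequality, the Gaussian densities centered at $\theta$ and $\theta'$ have $L^1$ distance at most $\sqrt{n_u\eta}\|\theta-\theta'\|$. This proves (A.2). In particular, $X$ and $Y$ are $\eta$-Lipschitz and $\phi$ is $1$-Lipschitz.

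For (A.3), write $\Pi_{\mathcal X}(\eta\theta+\eta\omega)=X+\Delta$, where $\mathbb E\Delta=0$. The projection inequality gives
$$0\le\mathbb E\langle Y+\eta\omega-\Delta,\;X-x+\Delta\rangle=\langle Y,X-x\rangle+\mathbb E\langle\eta\omega-\Delta,\Delta\rangle.$$
The last term is at most $\mathbb E\|\eta\omega\|^2/4=\eta/4$. The lower bound on $\phi$ follows by evaluating at $x$. Finally, $\phi(0)\le\eta\,\mathbb E\|\omega\|^2/2=1/2$.

**Step 3: The ledger identity.** Define $F_k=\frac1{MN}\sum_{b}\sum_if_{i,b}$, where $b$ ranges over epoch $k$. This function is deterministic, convex, $1$-Lipschitz and $\beta$-smooth. Put $g_k=\nabla F_k(x_k)$ and $I_{i,b}=\mathbf 1\{i\in S_b\}$. Extend the notation $g_{i,b}=\nabla f_{i,b}(x_k)$ to idle clients.

The ledger update is $a_{i,b+1}=(1-I_{i,b})a_{i,b}+(1-I_{i,b}/p)h_{i,b}$. Let $\bar a_b=\frac1N\sum_ia_{i,b}$, and let $e_k=\bar a_b/M$ for the first block $b$ of epoch $k$. Adding each message to the corresponding ledger increment gives
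$$\hat g_k=g_k+\zeta_k+e_k-e_{k+1},\qquad\zeta_k=\frac1{MN}\sum_{b}\sum_i\Big(\frac{I_{i,b}}p-1\Big)(g_{i,b}-h_{i,b}).\tag{A.4}$$
Averaging the ledger update gives
$$\bar a_{b+1}=(1-p)\bar a_b+\xi_b,\qquad\xi_b=-\frac1N\sum_i\Big(\frac{I_{i,b}}p-1\Big)(pa_{i,b}+h_{i,b}).\tag{A.5}$$
The vectors $a_{i,b},g_{i,b},h_{i,b}$ are determined before $S_b$ is drawn. Hence the $\xi_b$, and the contributions of the individual blocks to $\zeta_k$, are martingale differences.

After an activation, a ledger receives at most $W$ further nonzero terms. Thus $\|a_{i,b}\|\le\kappa(1/p+W)\le2\Theta$. Also $\frac1N\sum_i|I_{i,b}/p-1|\le2$. Therefore
$$\|e_k\|\le2\Theta,\qquad\|\zeta_k\|\le4\kappa,\qquad\|\hat g_k\|\le9\Theta.\tag{A.6}$$
The choice of $W$ gives $We^{-pW}\le e^{-pW/2}/p\le1/(2\kappa^2)$. By (A.5) and $e_1=0$,
$$\big\|\mathbb E[e_k\mid\mathcal F_{k^\circ}]\big\|\le2\Theta e^{-pW}\le1/\kappa.\tag{A.7}$$

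**Step 4: Virtual states and local stability.** Put $\delta=1/(\Theta(\kappa+\beta))\le1$. The bound $\eta_j\le1/\Xi$ implies
$$\Theta\sqrt{n_u\eta_j}\le\delta,\qquad\epsilon\Theta^2\le\eta_j\Theta^2\le\delta.\tag{A.8}$$
Define $\tilde\theta_k^j=\theta_k^j-e_k$ and $\tilde z_k=(\tilde\theta_k^j,r_k^j)_j$. Let $\tilde w_k^j$, $\tilde X_k^j$ and $\tilde x_k$ be the weights, expert points and decision at $\tilde z_k$. By (A.4),
$$\tilde\theta^j_{k+1}=\tilde\theta^j_k-g_k-\zeta_k-Y_k^j=(1-\eta_j)\tilde\theta_k^j+(X_k^j-g_k-\eta_je_k-\zeta_k).\tag{A.9}$$
Since $\tilde\theta_1^j=0$, it follows that
$$\|\eta_j\tilde\theta_k^j\|\le4+\sum_{k'<k}\eta_j(1-\eta_j)^{k-1-k'}\|\zeta_{k'}\|,\qquad\|Y_k^j\|\le\|\eta_j\tilde\theta_k^j\|+3.\tag{A.10}$$
Hence $\|Y_k^j\|=O(\kappa)$ and $\alpha\eta_j\pi_k^j=O(\Theta^2/\Xi)=O(1)$. Both $\tilde\theta^j$ and $r^j$ therefore change by $O(\kappa)$ per epoch.

Fix $k$, and mark quantities evaluated at $z_{k^\circ}$ with a circle. Let $z$ be any of $z_{k^\circ},\dots,z_k$, or any point of the segment from $\tilde z_k$ to $z_k$. Each of its components $\theta^j,r^j$, and hence each score, is within $O(\Theta)$ of its value at $z_{k^\circ}$. By (A.2) and (A.8), at $z$ we have
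$$w_j=e^{O(\delta)}w_j^\circ,\quad X_j=X_j^\circ+O(\delta),\quad Y_j=Y_j^\circ+O(\delta),\quad\nabla X_j=\nabla X_j^\circ+O(\delta\eta_j).\tag{A.11}$$
In particular, $x(z)=x^\circ+O(\delta)$.

**Step 5: Moment bounds.** For fixed vectors $q_1,\dots,q_N$, the variance formula for sampling without replacement gives
$$\mathbb E\Big\|\frac1N\sum_i\Big(\frac{I_{i,b}}p-1\Big)q_i\Big\|^2\le\frac\nu N\sum_i\|q_i\|^2,\qquad\nu\le1.\tag{A.12}$$

Let block $b$ belong to epoch $k$. A fresh client's anchor is one of $x_{k^\circ},\dots,x_k$, so $\|g_{i,b}-h_{i,b}\|=O(\beta\delta)=O(1)$. For any other client this norm is at most $\kappa$. Given $\mathcal F_{k^\circ}$, a client fails to be fresh with probability at most $e^{-pW}\le\kappa^{-2}$. Using (A.12), and then Minkowski's inequality in (A.10), we get
$$\mathbb E[\|\zeta_k\|^2\mid\mathcal F_{k^\circ}]=O(1),\qquad\mathbb E\|\eta_j\tilde\theta_k^j\|^2=O(1),\qquad\mathbb E\|Y_k^j\|^2=O(1).\tag{A.13}$$

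We next bound $\hat g_k$. Every client has $\|h_{i,b}\|\le\|g_{i,b}\|+O(1)$. So $\frac1N\sum_i\|h_{i,b}\|^2\le Q^2$ for a deterministic $Q=O(1+\sigma/G)$. The numbers $\gamma_b^2=\frac1N\sum_i\mathbb E\|a_{i,b}\|^2$ satisfy
$$\gamma_{b+1}^2\le(1-p)(\gamma_b+Q)^2+Q^2/p.$$
Since $(1-p)(3+p)^2+p\le9$, induction gives $\gamma_b\le3Q/p$. By (A.12), $\mathbb E\|\xi_b\|^2\le s^2:=16\nu Q^2=O(1+v)$.

Orthogonality of the martingale differences in (A.5) now gives $\mathbb E\|\bar a_b\|^2\le s^2/p$, and
$$\mathbb E\|\bar a_{b+M}-\bar a_b\|^2\le\big(1-(1-p)^M\big)^2s^2/p+Ms^2\le2Ms^2.$$
By (A.4), $\mathbb E\|\hat g_k\|=O(1+\sqrt{v/M})$. Together with (2) and (A.13), this proves
$$\mathbb E\,\pi_k^j=O(1).\tag{A.14}$$
This is the only place where the cube-root term of $K_{\rm eff}$ is needed.

**Step 6: The effect of the ledger error.** Put $\eta^\circ=\sum_jw_j^\circ\eta_j\ge\epsilon$ and
$$\mathcal E_k=\langle g_k,x_k-\tilde x_k\rangle+\sum_j\tilde w_k^j\langle Y_k^j,X_k^j-\tilde X_k^j\rangle.$$
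The derivative of $x(z)$ under a common shift of all the $\theta^j$ is
$$\Gamma(z)=\sum_jw_j\nabla X_j+\epsilon\Big(\sum_jw_jX_jX_j^\top-x(z)x(z)^\top\Big).$$
We have $\|\Gamma^\circ\|\le2\eta^\circ$. By (A.11), $\Gamma(z)=\Gamma^\circ+O(\delta\eta^\circ)$ on the segment from $\tilde z_k$ to $z_k$. Integrating along it gives
$$x_k-\tilde x_k=\Gamma^\circ e_k+O(\delta\Theta\eta^\circ),\qquad X_k^j-\tilde X_k^j=\nabla X_j^\circ e_k+O(\delta\Theta\eta_j).$$
Smoothness gives $g_k=\nabla F_k(x^\circ)+O(\beta\delta)$. Using (A.11) again, with $\|Y_k^j\|=O(\kappa)$, we obtain
$$\mathcal E_k=\langle\Psi_k,e_k\rangle+O\big((\kappa+\beta)\delta\Theta\eta^\circ\big),\qquad\Psi_k=\Gamma^\circ\nabla F_k(x^\circ)+\sum_jw_j^\circ\nabla X_j^\circ\,Y_j^\circ.$$
The remainder is $O(\eta^\circ)$ by the choice of $\delta$. Because $F_k$ is deterministic, $\Psi_k$ is $\mathcal F_{k^\circ}$-measurable. Its norm is $O(\kappa\eta^\circ)$. Hence (A.7) gives
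$$\mathbb E\,\mathcal E_k\le O(\mathbb E\,\eta^\circ).\tag{A.15}$$

**Step 7: Movement.** Let $\mathcal P_k=\sum_j\tilde w_k^j\eta_j\pi_k^j$. By (A.11), $\eta^\circ=O(\mathcal P_k)$.

From $z_k$ to $z_{k+1}$, score $j$ changes by
$$-\langle X_k^j,\hat g_k\rangle+O(\eta_j\Theta^2)-\alpha\eta_j\pi_k^j=O(1+\|\hat g_k\|).$$
Since $\epsilon(1+\|\hat g_k\|)=O(1)$, the weights move by $O(\epsilon(1+\|\hat g_k\|))$ in $\ell_1$ norm. Expert $j$ moves by at most $\eta_j(\|\hat g_k\|+\|Y_k^j\|)$. Using $\mu\le1$, $\epsilon\le\eta_j$ and $w_j(z_k)=O(\tilde w_k^j)$, we conclude that
$$\mu\|x_{k+1}-x_k\|=O(\mathcal P_k).\tag{A.16}$$

**Step 8: The potential inequality.** Define
$$U_k=\frac1\epsilon\ln\sum_j\exp\big(\epsilon[\phi_j(\tilde\theta_k^j)+r_k^j]\big).$$
By (A.9) and the $\eta_j$-smoothness of $\phi_j$, virtual score $j$ increases by at most
$$\Delta_j=-\langle\tilde X_k^j,g_k+\zeta_k\rangle+\langle Y_k^j,X_k^j-\tilde X_k^j\rangle+\frac{\eta_j}2\|g_k+\zeta_k+Y_k^j\|^2-\alpha\eta_j\pi_k^j.$$
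The last three terms are $O(1)$ by Step 4. So $|\Delta_j|\le\|\zeta_k\|+O(1)$ and $\epsilon|\Delta_j|=O(1)$. Using $e^y\le1+y+O(y^2)$ for bounded $y$, and $\ln(1+y)\le y$, we get
$$U_{k+1}-U_k\le\sum_j\tilde w_k^j\Delta_j+O\big(\epsilon(1+\|\zeta_k\|^2)\big).$$
Adding $\langle g_k,x_k\rangle$ and (A.16) yields
$$\langle g_k,x_k\rangle+\mu\|x_{k+1}-x_k\|+U_{k+1}-U_k\le\mathcal E_k-\langle\zeta_k,\tilde x_k\rangle+O(\eta^\circ\|\zeta_k\|^2)+(O(1)-\alpha)\mathcal P_k.$$
The point $\tilde x_k$ is $\mathcal F_k$-measurable, so $\mathbb E\langle\zeta_k,\tilde x_k\rangle=0$. By (A.13) and (A.15), the right side has expectation at most $(C-\alpha)\mathbb E\mathcal P_k$ for a universal $C\ge1$. Fix $\alpha=C$.

By (A.3), $U_1\le\frac12+\frac1\epsilon\ln\sum_{j\ge0}e^{-j}\le1/\epsilon$. Summing over epochs gives
$$\mathbb E\sum_{k=1}^n\big[\langle g_k,x_k\rangle+\mu\|x_{k+1}-x_k\|\big]\le\frac1\epsilon-\mathbb E\,U_{n+1}.\tag{A.17}$$

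**Step 9: Changing comparators.** Fix deterministic points $x_1^\star,\dots,x_n^\star\in\mathcal X$ with path length at most $P$, and fix $j$. Summation by parts in (A.9) gives
$$\langle\tilde\theta^j_{n+1},x_n^\star\rangle=-\sum_{k=1}^n\langle g_k+\zeta_k+Y_k^j,x_k^\star\rangle+\sum_{k=2}^n\langle\tilde\theta_k^j,x_k^\star-x_{k-1}^\star\rangle.$$
We also have $U_{n+1}\ge\phi_j(\tilde\theta^j_{n+1})+r^j_{n+1}$, where
$$r_{n+1}^j=-\frac j\epsilon+\sum_k\big[\langle Y_k^j,X_k^j\rangle-\alpha\eta_j\pi_k^j\big].$$
Applying (A.3), (A.13) and (A.14) gives
$$\mathbb E\,U_{n+1}\ge-\mathbb E\sum_k\langle g_k,x_k^\star\rangle-\frac j\epsilon-O\Big(\frac{1+P}{\eta_j}+n\eta_j\Big).$$
If $\epsilon=n^{-1/2}$, then $(j+1)/\epsilon\le2^j/\epsilon=n\eta_j$. Otherwise the only expert is $j=0$, and $(j+1)/\epsilon=1/\eta_j$.

The grid contains a step size within a factor of two of $\min\{\eta_{\max},\sqrt{(1+P)/n}\}$. With that choice, (A.17) and convexity give
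$$\mathbb E\sum_k\big[F_k(x_k)-F_k(x_k^\star)+\mu\|x_{k+1}-x_k\|\big]\le O\big(\sqrt{n(1+P)}+\Xi(1+P)\big).\tag{A.18}$$

**Step 10: Return to the incurred cost.** Fix a minimizing comparator $u^\star_{1:T}$, which is deterministic. Take $x_k^\star=(u^\star_{(k-1)\ell+1}-u_{\rm ref})/D$ and $P=V_T/D$. Freezing the comparator within each epoch changes its surrogate cost by at most $G\ell V_T$.

Multiply (A.18) by $\ell GD$, noting that $\ell G\mu=\lambda$. Applying (A.1) to both trajectories gives
$$\mathbb E\,\mathrm{Reg}_T(V_T)\le\ell GD\cdot O\big(\sqrt{n(1+P)}+\Xi(1+P)\big)+(G\ell+\lambda)V_T+2\lambda R+2L_\chi D_\chi T\rho^H.$$
The theorem follows from $n\le T/\ell+1$ and $\lambda\le G\ell\le GK_{\rm eff}$. ∎

## B Proofs of the Lower Bounds

Both proofs draw the costs at random before play. A lower bound on the average regret then holds for some fixed cost sequence.

### B.1 A Common Construction

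Form $q=\lfloor N/r\rfloor$ disjoint groups of $r=\lceil N/(1+\sigma^2/G^2)\rceil$ clients. Since $\sigma^2\le(N-1)G^2$, we have $r\le2N/(1+\sigma^2/G^2)$. Using $\nu\le1/m$,
$$q\ge\frac N{2r}\ge\frac{\sigma^2}{4G^2}\ge\frac{mv}4.\tag{B.1}$$
Given signs $s_t\in\{\pm1\}^q$, assign to each client of group $a$ the linear cost
$$c_{i,t}(u)=\frac{NG}{r\sqrt q}\,s_{t,a}\,u^{(a)},$$
where $u^{(a)}$ is coordinate $a$. All other clients have zero cost.

The global gradient is $g_t=Gs_t/\sqrt q$, padded with zeros, and has norm $G$. The heterogeneity is $(N/r-1)G^2\le\sigma^2$. Squared local gradients are at most $2NG^2/r\le2(G^2+\sigma^2)$. So the bounds in Assumption 3.3 hold.

We use $n_s=1+\lfloor V_T/D\rfloor\ge(1+V_T/D)/2$ time segments of equal length. Any leftover rounds have zero local costs. A comparator that changes only between segments has path length at most $V_T$. Here $R=D/2$.

### B.2 Proof of Theorem 5.3

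**Step 1: The instance.** Let
$$c_t(\chi,u)=\langle g_t,u\rangle+L_\chi\|\chi-(1-\rho^H)u\|.$$
Since $\bar\chi_t(u)=(1-\rho^H)u$, the surrogate loss is $\langle g_t,u\rangle$, and all the assumptions hold. In this proof, set
$$M=\max\Big\{1,\Big\lfloor\frac{\max\{\tau,(K\tau^2v)^{1/3}\}}{4K}\Big\rfloor\Big\},\qquad\ell=MK.$$
Then $\tau\le8\ell$ and $\ell\le K_{\rm eff}\le17\ell$. Each segment consists of $n_0=\lfloor T/(n_s\ell)\rfloor\ge2^{14}$ epochs of $\ell$ rounds. Draw uniform signs independently for each epoch, and hold them fixed within it.

**Step 2: What the server can know.** Before any round $t$, at most $(M-1)m$ groups have reported on the current epoch. Condition on their signs, all earlier epochs' signs, the sampled sets, and the protocol's randomness. This determines $u_t$ and leaves the other current signs uniform. The conditional mean of $g_t$ therefore has norm at most
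$$\gamma=G\min\big\{1,\sqrt{(M-1)m/q}\big\}.$$

We claim that $\gamma\ell\le\lambda/4$. This is immediate if $M=1$ or $\ell\le\tau/4$. Otherwise $\ell^3\le K\tau^2v/64$, and (B.1) gives
$$\gamma^2\ell^2\le\frac{4G^2\ell^3}{Kv}\le\frac{\lambda^2}{16}.$$
Also $\gamma\le\min\{G,\lambda/4\}\le L_\chi/2$ under either alternative in the theorem. Hence
$$\gamma\big(1+(1-\rho)\ell\big)\le L_\chi.\tag{B.2}$$

**Step 3: The learner's cost.** Consider an epoch starting at round $t_0$, and let sums run over its rounds. The state $\chi_{t_0}$ is independent of the epoch's signs, so
$$\mathbb E\sum_t\langle g_t,u_t\rangle=\mathbb E\sum_t\langle g_t,u_t-\chi_{t_0}\rangle\ge-\gamma\,\mathbb E\sum_t\|u_t-\chi_{t_0}\|.$$
Since $\chi_{t+1}-\chi_t=(1-\rho)(u_t-\chi_t)$,
$$\sum_t\|u_t-\chi_{t_0}\|\le\big(1+(1-\rho)\ell\big)\sum_t\|u_t-\chi_t\|.$$
By (B.2), $\mathbb E\sum_t[\langle g_t,u_t\rangle+L_\chi\|u_t-\chi_t\|]\ge0$. The factor $1-\rho^H$ changes each stage cost by at most $L_\chi R\rho^H$. Summing over epochs gives $\mathbb E J_T(u_{1:T})\ge-L_\chi R$.

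**Step 4: The comparator's cost.** By Hölder's inequality and the fourth moment, a sum of $n_0$ uniform signs has expected absolute value at least $\sqrt{n_0/3}$. Since $\|y\|\ge\|y\|_1/\sqrt q$ on $\mathbb R^q$, each segment has
$$\mathbb E\Big\|\sum_tg_t\Big\|\ge G\ell\sqrt{n_0/3}.$$
Let the comparator minimize the linear cost on each segment. By (A.1), with $D_\chi=R$,
$$\mathbb E J_T(u^\star_{1:T})\le-n_sRG\ell\sqrt{n_0/3}+\lambda\big(R+(n_s-1)D\big)+L_\chi R.$$
Using $L_\chi\le\lambda\le8G\ell$ and $n_0\ge2^{14}$,
$$\mathbb E\,\mathrm{Reg}_T(V_T)\ge n_sDG\ell\big(\sqrt{n_0/12}-16\big)\ge n_sDG\ell\sqrt{n_0/48}.$$
Finally, substitute $n_0\ge T/(2n_s\ell)$, $n_s\ge(1+V_T/D)/2$ and $\ell\ge K_{\rm eff}/17$. The resulting constant is $1/\sqrt{3264}>1/60$. ∎

### B.3 Proof of Proposition 5.4

Take $c_t(\chi,u)=\langle g_t,u\rangle$. Each segment has $n_0=\lfloor T/(n_sK)\rfloor\ge\max\{1,v\}$ blocks. Put $\delta=\frac14\sqrt{v/n_0}\le\frac14$.

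For each segment, independently draw a uniform vector $\vartheta\in\{\pm1\}^q$. Given $\vartheta$, draw the signs independently across blocks and groups, with mean $\delta\vartheta_a$ for group $a$. Hold them fixed within each block.

We may reveal to the server the current-block sign of every sampled group. These signs, with the protocol's randomness and the sampled sets, determine all messages. At most $mn_0$ signs are revealed per segment.

Let $\bar\vartheta$ be the posterior mean of $\vartheta$. It is a martingale starting at zero. By Bayes' rule, observing a sign $s$ from group $a$ changes only coordinate $a$, by
$$\frac{s\delta(1-\bar\vartheta_a^2)}{1+s\delta\bar\vartheta_a}.$$
This increment has conditional variance $\delta^2(1-\bar\vartheta_a^2)^2/(1-\delta^2\bar\vartheta_a^2)\le\delta^2$. So, by (B.1), at every round
$$\mathbb E\|\bar\vartheta\|^2\le\delta^2mn_0=mv/16\le q/4.$$

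The learner's expected cost per round is therefore at least $-R\delta G\,\mathbb E\|\bar\vartheta\|/\sqrt q\ge-R\delta G/2$. The comparator $-R\vartheta/\sqrt q$ has expected cost $-R\delta G$ per round. Hence
$$\mathbb E\,\mathrm{Reg}_T(V_T)\ge\frac{n_sn_0KD\delta G}4=\frac{n_sKDG\sqrt{n_0v}}{16}\ge\frac G{32}\sqrt{D(D+V_T)KvT},$$
where the last step uses $n_0\ge T/(2n_sK)$ and $n_s\ge(1+V_T/D)/2$. ∎
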